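# A Cube-Root Law for the Positive Definiteness of Two-Way Cluster Robust Variance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The panel variance estimator of Chiang, Hansen and Sasaki (CHS) need not be positive semi-definite. We ask how often it fails, and how many restrictions can be tested before failure becomes the rule. For i.i.d. scores and a bandwidth $M=bT$, both answers depend on one explicit number $\nu$ of order $(N/b^2)^{1/3}$. A scalar variance estimate is negative with probability $\exp\{-(3\cdot2^{-10/3}+o(1))\nu\}$. With $q$ restrictions, the estimate changes from positive definite to indefinite at the sharp threshold $q=3\nu/16$, and we obtain the exponent of the failure probability everywhere below it. Under fixed-$b$ asymptotics the constants are the same for all sub-Gaussian regression designs. If $q$ is any fixed positive fraction of the threshold, the estimate is positive definite with probability tending to one, yet the fixed-$b$ Wald test rejects a true null with probability tending to one.

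## 1. Introduction

Standard errors that allow for dependence in both dimensions of a panel are built by adding two variance estimators and subtracting their overlap. The result may not be a variance matrix. Cameron, Gelbach and Miller (2011) noted this for two-way clustering. Davezies, D'Haultfœuille and Guyonvarch (2018) and MacKinnon, Nielsen and Webb (2021) studied estimators that omit the subtraction. The problem is shared by the estimator of Chiang, Hansen and Sasaki (2024), which uses a Bartlett kernel to allow for serially correlated time effects. Yap (2026) identifies the negative eigenvalues of its weight matrix.

Chen and Vogelsang (2024; CV, hereafter) wrote the CHS estimator as the Arellano estimator plus the Driscoll–Kraay estimator minus an average of HAC estimators, and derived its fixed-$b$ limit. Their results for i.i.d. data leave a puzzle. The first and third components cancel in the limit, and what remains is positive definite almost surely. Yet the i.i.d. design is where their simulations produce the most negative estimates, up to 6.4% of replications. In the non-Gaussian regimes of Menzel (2021), two-way estimators can be negative even in the limit (see Davezies, D'Haultfœuille and Guyonvarch, 2025), but that mechanism is absent here. We know of no result giving the rate at which the failure probability vanishes, or its dependence on the bandwidth and the number of restrictions.

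This paper provides these results. Failure comes from a competition between the small eigenvalues of the Driscoll–Kraay component and the remainder that first-order theory discards. We determine the limit and the lower-tail large deviations of the smallest eigenvalue of the CHS estimator. This gives the failure probability, the threshold, and the behavior of the Wald test below the threshold. For fixed $b$ the threshold is of order $N^{1/3}$, although each of the three components can have rank of order $N$.

The question has a classical counterpart for variance component estimators (Hill and Thompson, 1978; Fan and Johnstone, 2022). The closest mathematical result is due to Husson and McKenna (2023), following Maillard (2021). They prove large deviations for an extreme eigenvalue of $X'DX$ when $D$ is bounded and the two dimensions of $X$ are proportional. For indefinite $D$ they require Gaussian $X$. In our problem $D$ is indefinite and unbounded, the dimensions are not proportional, and the rows of $X$ are estimated regression scores with dependent, non-Gaussian coordinates. Our Gaussian argument uses the spherical tilting method of Guionnet and Husson (2020), and our rate function has the general form found in that literature. The regression case requires a separate coupling argument.

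Section 2 gives the algebra. Section 3 treats a Gaussian mean model and then linear panel regressions. Section 4 gives consequences for tests. Section 5 compares the theory with CV's simulations, and Section 6 concludes. Proofs are in the Appendix.

## 2. The Variance Estimator as an Indefinite Quadratic Form

Consider the model
$$y_{it}=x_{it}'\beta+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
with $k$ regressors, estimated by pooled OLS. Let $\hat v_i$ be the $T\times k$ matrix with rows $\hat u_{it}x_{it}'$. For an integer $1\le M\le T$, put $b=M/T$ and $K_{ts}=(1-|t-s|/M)_+$. Let $\mathbf 1$ be the $T$-vector of ones. The CHS estimator is $\widehat V_{\rm CHS}=\widehat Q^{-1}\widehat\Omega_{\rm CHS}\widehat Q^{-1}$, where $\widehat Q=(NT)^{-1}\sum_{i,t}x_{it}x_{it}'$ and
$$(NT)^2\,\widehat\Omega_{\rm CHS}=\sum_i\hat v_i'\mathbf 1\mathbf 1'\hat v_i+\Big(\sum_i\hat v_i\Big)'K\Big(\sum_i\hat v_i\Big)-\sum_i\hat v_i'K\hat v_i .$$
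CV's bias-corrected version, BCCHS, divides by $h(b)=1-b+b^2/3$, which does not affect definiteness.

Define $\Pi=I-\mathbf 1\mathbf 1'/T$, $A=\Pi K\Pi/T$ and $B=(\mathbf 1\mathbf 1'-K)/T$. For matrices $V_1,\dots,V_N$ with $T$ rows, write $\bar V=N^{-1/2}\sum_iV_i$ and
$$\mathcal H(V)=\Big(1-\frac1N\Big)\bar V'A\bar V+\frac1N\sum_i\Big(V_i-\frac{\bar V}{\sqrt N}\Big)'B\Big(V_i-\frac{\bar V}{\sqrt N}\Big).\tag{2.1}$$
The normal equations give $\mathbf 1'\bar{\hat v}=0$, and expanding (2.1) then shows that $NT\widehat\Omega_{\rm CHS}=\mathcal H(\hat v)$. Adding one fixed vector to every row of every $V_i$ leaves $\mathcal H(V)$ unchanged.

The matrix $A$ is positive semi-definite, while $B$ has trace zero. Riemann sums give, uniformly in $M$,
$$\frac{\mathbf 1'B\mathbf 1}{T}=h(b)+O(T^{-1}),\qquad \operatorname{tr}B^2=\sigma_b^2+O(T^{-1}),\qquad \sigma_b^2:=1-\tfrac43b+\tfrac12b^2.\tag{2.2}$$

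To describe the spectrum of $A$, let $\tau$ be the piecewise linear function with
$$\tau(m)=\cot\frac{\pi}{4m+4}-1\quad(m=0,1,2,\dots),\qquad\text{and set}\qquad \mu_b:=b\,\tau(1/b)^2 .$$
Thus $\mu_1=2$, and $\mu_b\sim16/(\pi^2b)$ as $b\to0$.

**Lemma 1.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. Then $\lambda_j\le1/(bj^2)$ and $1\le b\mu_b\le2$. For $x\ge1/(MT)$, with absolute implied constants,*
$$\#\{j:\lambda_j>x\}=\frac1\pi\sqrt{\frac{\mu_b}{x}}\,\Big(1+O\Big(\frac1{xMT}\Big)\Big)+O(1/b).$$

So $\lambda_j\sim\mu_b/(\pi j)^2$ when $1/b\ll j\ll T$. The Bartlett kernel is the covariance of the Slepian process, whose small ball probabilities were studied by Gao and Li (2007). We claim no priority for the continuous-time constant. What we need is the finite-$T$ statement, uniform in $M$.

## 3. Asymptotic Results

The limits are expressed through the following functions of $\kappa\ge0$:
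$$\psi_\kappa(s)=\frac1{2\sqrt s}-s-\frac\kappa s,\qquad e(\kappa)=\sup_{s>0}\psi_\kappa(s),\qquad I(\kappa,z)=\frac12\int_0^\infty\big(\psi_\kappa(s)-z\big)_+\,ds .$$
Both $e$ and $I$ are continuous, with $e(0)=\infty$. The maximum of $\sqrt s/2-s^2$ is $3/16$, attained at $s=1/4$. Hence $e(\kappa)$ has the sign of $3/16-\kappa$. Direct integration gives $I(0,0)=3\cdot2^{-10/3}\approx0.2976$.

### 3.1 The Gaussian Mean Case

We begin with a model that allows all diverging bandwidths, as well as weak unit and time effects. For variance ratios $\rho_a,\rho_g\ge0$, define
$$\nu=\left(\frac{N(1+N\rho_g)^2\mu_b^2}{\sigma_b^2}\right)^{1/3},\qquad d=\frac1{\sigma_b}\sqrt{\frac N\nu}.\tag{3.1}$$
All parameters may vary with the sample size.

**Assumption 1.** (i) $y_{it}=\theta+a_i+g_t+e_{it}\in\mathbb R^q$, where all the $a_i$, $g_t$ and $e_{it}$ are independent and centered normal, with variances $\rho_a\Sigma$, $\rho_g\Sigma$ and $\Sigma\succ0$. (ii) $N/T\to c\in(0,\infty)$, $b\nu\to\infty$ and $\nu/T\to0$. (iii) $q/\nu\to\kappa\in[0,\infty)$ and $d\,h(b)\,T\rho_a\to\xi\in[0,\infty)$.

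When $\rho_g=0$, the last two conditions in (ii) say only that $M\to\infty$. The estimator is computed from $\hat v_{it}=y_{it}-\hat\theta$, where $\hat\theta$ is the pooled mean.

**Theorem 1.** *Suppose Assumption 1 holds, and let $H=d\,NT\,\Sigma^{-1/2}\widehat\Omega_{\rm CHS}\Sigma^{-1/2}$. Then $\lambda_{\min}(H)\xrightarrow{p}e(\kappa)+\xi$, and for every real $z$,*
$$\nu^{-1}\log P\big(\lambda_{\min}(H)\le z\big)\to-I(\kappa,z-\xi).$$

The two kinds of clustering protect the estimator differently. Time effects enlarge the scale $\nu$. Unit effects shift the smallest eigenvalue, and enter through CV's bias factor $h(b)$.

### 3.2 The Panel Regression Case

We now turn to the setting of CV's Theorem 4, where the data are i.i.d. and $b$ is fixed. The hypothesis is $R\beta=r$, with $R$ a $q\times k$ matrix of rank $q$. Write $Q=E(x_{it}x_{it}')$ and $\Sigma=E(u_{it}^2x_{it}x_{it}')$. We normalize $RQ^{-1}\Sigma Q^{-1}R'=I_q$, which affects neither definiteness nor the Wald statistic. In (3.1) take $\rho_g=0$, so that
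$$\nu=(N\mu_b^2/\sigma_b^2)^{1/3},\qquad d=\nu/\mu_b .$$

**Assumption 2.** (i) For each sample size, $(x_{it},u_{it})$ is i.i.d. over $i$ and $t$, with $E(x_{it}u_{it})=0$. (ii) The sub-Gaussian norms of $u_{it}$ and of $a'x_{it}$, $|a|=1$, are uniformly bounded, and the eigenvalues of $Q$ and $\Sigma$ are bounded away from zero. (iii) $N/T\to c\in(0,\infty)$ and $M=[bT]$ for a fixed $b\in(0,1]$. (iv) $k=o(N^{4/9})$ and $q/\nu\to\kappa\in[0,\infty)$.

Heteroskedasticity, skewness, discrete variables and dependence among the regressors are all allowed.

**Theorem 2.** *Suppose Assumption 2 holds. Then the conclusions of Theorem 1 hold, with $\xi=0$, for $H=d\,NT\,R\widehat V_{\rm CHS}R'$. In particular:*

*(a) If $\kappa>3/16$, then $R\widehat V_{\rm CHS}R'$ has a negative eigenvalue with probability tending to one.*

*(b) If $\kappa<3/16$, then*
$$\frac1\nu\log P\big(R\widehat V_{\rm CHS}R'\text{ has a negative eigenvalue}\big)\to-\frac12\int_0^\infty\Big(\frac{\sqrt s}2-s^2-\kappa\Big)_+\frac{ds}s<0 .$$

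*(c) For fixed $q$, this probability is*
$$\exp\left\{-\big(1+o(1)\big)\,\frac38\left(\frac{N\mu_b^2}{2\sigma_b^2}\right)^{1/3}\right\}.$$

Informally, the smallest eigenvalue of the first term in (2.1) is of order $\mu_b/q$, while the second term has eigenvalues of both signs, of order $\sigma_b\sqrt{q/N}$. These balance when $q$ is of order $\nu$.

## 4. Inference

### 4.1 Wald Tests below the Threshold

Let $W_{\rm CHS}=(R\hat\beta-r)'(R\widehat V_{\rm CHS}R')^{-1}(R\hat\beta-r)$. For fixed $q$ and i.i.d. data, CV's Theorem 4 gives the null limit
$$W_q(1)'P\big(b,\widetilde W_q\big)^{-1}W_q(1),$$
the Bartlett fixed-$b$ law of Kiefer and Vogelsang (2005). Denote its $1-\alpha$ quantile by $c_{q,b}(\alpha)$. One might hope that this critical value remains usable as long as the variance estimate is positive definite. It does not.

**Theorem 3.** *Suppose Assumption 2 holds with $0<\kappa<3/16$, and $R\beta=r$. Let $s_\kappa$ be the smaller root of $\sqrt s/2-s^2=\kappa$. For every $\alpha\in(0,1)$, we have $c_{q,b}(\alpha)\sim4q^2/\mu_b$ and*
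$$\frac{W_{\rm CHS}}{c_{q,b}(\alpha)}\xrightarrow{p}\frac{s_\kappa}{4\kappa^2}=\big(1-2s_\kappa^{3/2}\big)^{-2}\in\big(1,\tfrac{16}9\big).$$
*The null rejection probability therefore tends to one.*

The same holds for BCCHS with its rescaled critical value. Chi-square critical values, being of order $q$, are smaller still.

### 4.2 Tails of the Bias-Corrected Limit

Lemma 1 also determines the tail of CV's limit $t^{\infty,iid}_{\rm BCCHS}=h(b)^{1/2}W_1(1)/P(b,\widetilde W_1)^{1/2}$. For $b=1$, the density is available from Abadir and Paruolo (1997).

**Theorem 4.** *For fixed $b\in(0,1]$, as $x\to\infty$,*
$$\log P\big(|t^{\infty,iid}_{\rm BCCHS}|>x\big)\sim-\frac x2\sqrt{\mu_b/h(b)} .$$

We have $\mu_1/h(1)=6$, whereas $\mu_{0.8}/h(0.8)\approx5.885$. At all sufficiently small levels, the bias-corrected critical value is therefore larger at $b=0.8$ than at $b=1$. The increase with $b$ that CV report at the 5% level does not hold at every level.

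## 5. Comparison with Monte Carlo Evidence

CV count negative estimates in 10,000 replications with $N=T=25$. Their Table 5.7 uses i.i.d. data. Their Table 5.9 uses a clustered design after removing two-way fixed effects, which lies outside Assumption 2 but behaves similarly. Table 5.1 sets these counts beside the expression in Theorem 2(c) with the $o(1)$ term dropped. Nothing is fitted.

**Table 5.1: Negative CHS Estimates per 10,000 Replications, $N=T=25$**

| $b$ | 0.08 | 0.12 | 0.16 | 0.20 | 0.40 | 0.80 | 1.00 |
|---|---|---|---|---|---|---|---|
| $\nu$ | 23.02 | 18.07 | 15.34 | 13.59 | 9.85 | 8.36 | 8.43 |
| Theorem 2(c) | 11 | 46 | 104 | 175 | 534 | 831 | 812 |
| CV, Table 5.7 | 35 | 63 | 117 | 174 | 425 | 639 | 641 |
| CV, Table 5.9 | 26 | 53 | 88 | 137 | 331 | 517 | 523 |

The formula reproduces the magnitudes, the steep initial rise and the plateau at large $b$. The theorem controls only the logarithm of the probability, so it does not guarantee agreement this close.

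## 6. Conclusion

### 6.1 Summary

Without clustering, the number $\nu=(N\mu_b^2/\sigma_b^2)^{1/3}$ governs both the frequency of negative CHS estimates and the number of restrictions that the estimator can support. The Wald test fails before definiteness does.

### 6.2 Recommendations for Practice

When clustering may be weak, $q$ should be small relative to $3\nu/16$. For $N=1000$ this number is about 13 at $b=0.1$ and about 5 at $b=1$. Checking the eigenvalues of the estimate is not a sufficient safeguard. CV's DKA estimator, which drops the subtracted term, avoids indefiniteness because it dominates the Arellano estimator.

### 6.3 Limitations

We have not treated the boundary $\kappa=3/16$, heavy-tailed scores, data-dependent bandwidths or other kernels. Small bandwidths and weak clustering are covered only in the Gaussian mean model. Theorem 3 does not assert that the Wald test is valid for all $q=o(\nu)$.

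## Appendix

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_{\Psi_\alpha}\asymp\sup_{p\ge2}p^{-1/\alpha}\|X\|_p$ for the Orlicz norm. The letters $C$ and $c$ now denote generic positive constants. An event holds *with overwhelming probability* (w.o.p.) if its failure probability $p$ satisfies $\nu^{-1}\log p\to-\infty$. Bounds for a fixed unit vector are turned into operator norm bounds using $1/4$-nets, which have at most $9^n$ points in dimension $n$.

We use the following known facts, for $x\ge1$.

**(F1)** (Götze, Sambale and Sinulis, 2021, Theorem 1.4 and Proposition 1.5.) Let $X_j$ be independent and centered, with $\|X_j\|_{\Psi_\alpha}\le\eta$ and $\alpha\in\{1,\frac12\}$. With probability at least $1-2e^{-x}$,
$$\Big|\sum a_jX_j\Big|\le C\eta\big(\sqrt x\,|a|+x^{1/\alpha}\max|a_j|\big).$$
If $\alpha=1$ and $\mathcal M\succeq0$, then with the same probability,
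$$X'\mathcal MX\le C\eta^2\big(\operatorname{tr}\mathcal M+x\|\mathcal M\|+x^2\max_j\mathcal M_{jj}\big).$$

**(F2)** (Gaussian concentration.) Let $X$ be a standard Gaussian matrix with $q$ columns. For a fixed matrix $D$ and Borel set $\mathcal G$, each of the following holds with probability at least $1-e^{-x}$:
$$\|DX\|\le\|D\|_F+\|D\|(\sqrt q+\sqrt{2x}),\qquad \operatorname{dist}_F(X,\mathcal G)\le\sqrt{-2\log P(X\in\mathcal G)}+\sqrt{2x}.$$

**(F3)** (Chen and Dongarra, 2005.) For a standard Gaussian $\lfloor q/2\rfloor\times q$ matrix, $q\ge4$, and $\omega\ge2e$, the smallest singular value is below $\sqrt q/\omega$ with probability at most $(2e/\omega)^{q/2}$.

**(F4)** (Sakhanenko, 1984.) Any $T$ i.i.d. centered variables with unit variance and $\Psi_1$ norm at most $C$ can be coupled with i.i.d. standard normals so that the largest difference of partial sums has $\Psi_1$ norm $O(\log T)$.

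***Proof of Lemma 1.*** For $v\in\mathbb R^T$, let $S_j=\sum_{t\le j}v_t$, with $S_j=0$ for $j\le0$ and $S_j=S_T$ for $j\ge T$. Counting the windows of length $M$ that contain two given dates gives
$$v'Kv=M^{-1}\sum_j(S_j-S_{j-M})^2.\tag{A.1}$$
If $v\perp\mathbf 1$ and $S=(S_1,\dots,S_{T-1})'$, then $v'Kv=S'\mathcal L_MS/M$ and $|v|^2=S'\mathcal L_1S$. Here $\mathcal L_n$ has 2 on the diagonal and $-1$ at distance $n$ from it. So the required count is the number of positive eigenvalues of $\mathcal L_M-xMT\mathcal L_1$.

Let $\Delta_n$ be the $n\times n$ tridiagonal matrix with entries $-1,2,-1$. Its eigenvalues are $4\sin^2(\pi j/(2n+2))$, and summing their square roots gives $\operatorname{tr}\Delta_n^{1/2}=\tau(n)$. Since $\Delta_n\preceq4I$ and $\operatorname{tr}\Delta_n=2n$, we have $n\le\tau(n)\le\sqrt2\,n$, which bounds $b\mu_b$. By interlacing, $\tau$ is 2-Lipschitz. From $\mathcal L_M\preceq4I$ and $\mathcal L_1=\Delta_{T-1}$ we get
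$$\lambda_j\le\frac1{MT\sin^2(\pi j/2T)}\le\frac1{bj^2}.$$

Write $T-1=mM+M_1$ with $0\le M_1<M$. Cut $\{1,\dots,T-1\}$ into consecutive segments of lengths $M_1,M-M_1,M_1,\dots,M_1$. Delete the entries of $\mathcal L_1$ that link different segments. This is a perturbation of rank at most $4m$, so it changes the count by at most $4m$. After reordering, the resulting matrix is the direct sum of the two matrices
$$\Delta_p\otimes I_n-xMT\,I_p\otimes\Delta_n,\qquad (p,n)=(m+1,M_1),\ (m,M-M_1).$$
An eigenvalue $y$ of $\Delta_p$ contributes
$$\frac{2n+2}\pi\arcsin\sqrt{\frac y{4xMT}}+O(1)=\frac{n\sqrt y}{\pi\sqrt{xMT}}\Big(1+O\Big(\frac1{xMT}\Big)\Big)+O(1)$$
positive eigenvalues. To finish, sum over $y$ and use
$$M_1\tau(m+1)+(M-M_1)\tau(m)=M\tau\big((T-1)/M\big)=M\tau(1/b)+O(1).\qquad\square$$

The proof of Theorem 1 rests on a result for bounded weights, with no restriction on their number.

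**Lemma 2.** *Let $\nu\to\infty$ and $q/\nu\to\kappa>0$. Let $H=X'DX/\nu$, where $X$ is standard Gaussian with $q$ columns and $D=\operatorname{diag}(w_j)$. Suppose that $\max|w_j|\le C$, $\liminf\min w_j\ge0$, $\sum w_j^2\le C\nu$, and*
$$L_\nu(s):=\nu^{-1}\sum_j\log(1+sw_j)\to L(s)\in\mathbb R\quad\text{for all }s>0.$$
*Put $\psi(s)=L'(s)-\kappa/s$. Suppose $\psi'>0$ on $(0,s_*)$ and $\psi'<0$ on $(s_*,\infty)$, for some finite $s_*$. Let $e_*=\psi(s_*)$, and for $z<e_*$ let $g(z)<s_*$ solve $\psi(g)=z$. Then:*

*(i) $\lambda_{\min}(H)\xrightarrow{p}e_*$.*

*(ii) If $z=\psi(s)$ for some $s>s_*$, then $\nu^{-1}\log P(\lambda_{\min}(H)\le z)\to-\frac12\int_0^\infty(\psi-z)_+$.*

*(iii) If $z<e_*$, then $\nu^{-1}\operatorname{tr}(H-z)^{-1}\xrightarrow{p}g(z)$.*

***Proof.*** On compact subsets of $[0,\infty)$, the derivatives $L_\nu''$ and $L_\nu'''$ are uniformly bounded for large $\nu$. Hence $L_\nu$ and its first two derivatives converge locally uniformly, and $\sum w_j=O(\nu)$. With $du$ the uniform probability on the unit sphere, define
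$$F_z(s)=s^{q/2}\int e^{-\nu s\,u'(H-z)u/2}\,du,\qquad \Phi_z(s)=\tfrac12\{\kappa\log s-L(s)+zs\}.$$
Then $\nu^{-1}\log EF_z(s)\to\Phi_z(s)$, and $\Phi_z'=(z-\psi)/2$.

*Step 1. For $s<s_*$ and $\epsilon>0$, $F_z(s)\ge e^{\nu(\Phi_z(s)-\epsilon)}$ w.o.p.*

We follow Talagrand's (2003) method for spin glass partition functions. Write $F=F_z(s)$. Let $\Gamma(X)$ be the mean of $uu'$ under the probability density proportional to the integrand.

Put $\alpha_j=sw_j/(1+sw_j)$. For large $\nu$ we have $|\alpha_j|\le1$. Since $\psi'(s)>0$, we also have $\sum\alpha_j^2=-\nu s^2L_\nu''(s)\le q-c\nu$. Let $\rho$ be the inner product of two independent uniform unit vectors. Its density is at most $\sqrt q\,(1-\rho^2)^{(q-3)/2}$. Gaussian integration and Bernoulli's inequality give
$$\frac{EF^2}{(EF)^2}=E\prod_j(1-\rho^2\alpha_j^2)^{-1/2}\le E(1-\rho^2)^{-\sum\alpha_j^2/2}\le C.$$
Inserting a factor $\rho^2$ in the same calculation gives $E(F^2\|\Gamma\|_F^2)\le C(EF)^2/\nu$. By the Paley–Zygmund and Markov inequalities and (F2), the set
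$$\mathcal G=\{F\ge EF/2,\ \ \|\Gamma\|_F\le C\nu^{-1/2},\ \ \|DX\|\le C\sqrt\nu\}$$
has probability at least $c$.

Fix a large $C_1$. By (F2), outside an event of probability $2e^{-cC_1^2\nu}$, we have $\|DX\|\le C_1\sqrt\nu$ and $\|X-Y\|_F\le C_1\sqrt\nu$ for some $Y\in\mathcal G$. In general,
$$\|H(X)-H(Y)\|_F\le\nu^{-1}\|X-Y\|_F\,(\|DX\|+\|DY\|).\tag{A.2}$$
Jensen's inequality therefore gives
$$\log F(X)\ge\log F(Y)-\tfrac{\nu s}2\operatorname{tr}\{\Gamma(Y)(H(X)-H(Y))\}\ge\log EF-CC_1^2\sqrt\nu .$$
As $C_1$ is arbitrary, the claim follows.

*Step 2. Upper bound.* We claim that
$$\lambda_{\min}(H)\le z,\quad s<s'\quad\Longrightarrow\quad F_z(s')\ge F_z(s)/q.\tag{A.3}$$
The ratio $F_z(s')/F_z(s)$ increases with $z$, so we may take $z=\lambda_{\min}(H)$. In an eigenbasis write $u=(u_1,y)$, so that $u'(H-z)u=y'H_1y$ with $H_1\succeq0$.

Relative to the uniform law on the unit ball of $\mathbb R^{q-1}$, the vector $y$ has density $E|u_1|\,(1-|y|^2)^{-1/2}$. This density is at least $1/q$ and increases with $|y|$, while $e^{-\nu sy'H_1y/2}$ decreases along rays. Let $\mathcal J(s)$ be the uniform average of the latter function over the ball. The lower bound on the density, and Chebyshev's association inequality along rays, give
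$$\mathcal J(s)/q\le s^{-q/2}F_z(s)\le\mathcal J(s).$$
Rescaling $y$ shows that $s^{(q-1)/2}\mathcal J(s)$ is nondecreasing. This proves (A.3).

Combining (A.3), Step 1 and Markov's inequality, for $z<e_*$ and $s'>g(z)$,
$$\limsup\nu^{-1}\log P(\lambda_{\min}(H)\le z)\le\Phi_z(s')-\Phi_z(g(z)).\tag{A.4}$$
This gives the upper bound in (ii). Taking $s'=s_*$ gives $\lambda_{\min}(H)\ge e_*-o_p(1)$.

*Step 3. The determinant.* Let
$$G_z(s)=\int_0^sF_z(t)\frac{dt}t=\frac2{|S^{q-1}|}\int_{|y|^2\le s}e^{-\nu y'(H-z)y/2}\,dy .$$
When $H\succeq zI$, we have $G_z(s)\ge2F_z(s)/q$, and $\log G_z(s)$ is concave in $\sqrt s$ by Prékopa's theorem.

Fix $z<e_*$. The maximum of $\Phi_z$ on $(0,s_*]$ is at $g(z)$. Step 1 and Markov's inequality then show that $\nu^{-1}\log G_z(g(z))$ and $\nu^{-1}\log G_z(s_*)$ both converge in probability to $\Phi_z(g(z))$. By concavity and monotonicity, so does $\nu^{-1}\log G_z(s)$ for every fixed $s>s_*$.

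With probability tending to one, $H-z\succeq cI$. Markov's inequality for the $N(0,(\nu(H-z))^{-1})$ law then gives $G_z(s)\ge G_z(\infty)/2$ for a large fixed $s$. Thus
$$\nu^{-1}\log G_z(\infty)\xrightarrow{p}\Phi_z(g(z)).\tag{A.5}$$
The left side equals $-(2\nu)^{-1}\log\det(H-z)$ plus a term free of $z$, and is convex in $z$. The limit has derivative $g(z)/2$. Convergence of derivatives of convex functions proves (iii).

*Step 4. Lower bound.* Fix $s>s_*$, and put $z_0=\psi(s)$. Let $P_s$ have density $F_z(s)/EF_z(s)$, which does not depend on $z$. Under $P_s$, the matrix $X$ can be generated as follows: draw $u$ uniformly, draw $Xu\sim N(0,(I+sD)^{-1})$, and leave $X$ standard Gaussian on $u^\perp$.

The compression $H^\circ$ of $H$ to $u^\perp$ therefore has the untilted law in dimension $q-1$, and obeys (A.5). If $H\succeq zI$, the integral of $e^{-\nu y'(H-z)y/2}$ over any translate of $u^\perp$ is at most its integral over $u^\perp$. Hence
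$$F_z(s)\le qG_z(s)/2\le\nu^CG_z^\circ(\infty).$$
For each $z<e_*$ and $\epsilon>0$, it follows that, on an event of $P_s$-probability tending to one,
$$\lambda_{\min}(H)\ge z\quad\Longrightarrow\quad \frac{dP_s}{dP}\le\exp\big[\nu\{\Phi_z(g(z))-\Phi_z(s)+\epsilon\}\big].\tag{A.6}$$

Three observations now locate $\lambda_{\min}(H)$ under $P_s$.

- Let $z_1<e_*$ with $z_1\ne z_0$. Since $\Phi_{z_1}'(s)\ne0$, some $s'>s_*$ has $\Phi_{z_1}(s')<\Phi_{z_1}(s)$. Apply (A.6) at $z_1-\delta$ and (A.4) at $z_1+\delta$. For small $\delta$ and $\epsilon$, this gives $P_s(|\lambda_{\min}-z_1|\le\delta)\to0$.
- Since $\Phi_{e_*}(s_*)<\Phi_{e_*}(s)$, (A.6) gives $P_s(\lambda_{\min}\ge e_*-\delta)\to0$ for small $\delta$.
- The norm $\|H\|$ is bounded in $P_s$-probability. Indeed, given $u$, each $\nu\,y'Hy$ with $|y|=1$ is a sum $\sum w_j(1-(u'y)^2\alpha_j)\chi^2_{1,j}$ with mean $O(\nu)$. Now apply (F1) and a net.

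By compactness, $\lambda_{\min}(H)\to z_0$ in $P_s$-probability. Applying (A.6) at $z=z_0-\delta$,
$$P(\lambda_{\min}\le z_0+\delta)\ge(1-o(1))\exp\big[\nu\{\Phi_z(s)-\Phi_z(g(z))-\epsilon\}\big].$$
Because $\psi$ is continuous and strictly decreasing beyond $s_*$, this gives the lower bound in (ii).

Finally, letting $s\downarrow s_*$ in (ii) shows that $P(\lambda_{\min}\le e_*)=e^{-o(\nu)}$. The same is true after intersecting with $\{\|DX\|\le C\sqrt\nu\}$. By (F2), $X$ lies within distance $o_p(\sqrt\nu)$ of this intersection. Then (A.2) gives $\lambda_{\min}\le e_*+o_p(1)$, which completes (i). $\square$

***Proof of Theorem 1.*** Apply to (2.1) an orthogonal transformation across units that separates the mean from the contrasts. This gives
$$H\overset{\rm law}{=}d\Big(1-\frac1N\Big)(1+N\rho_g)Z_1'AZ_1+\frac dN\sum_{i=2}^NZ_i'\widetilde BZ_i,$$
where the $Z_i$ are independent standard Gaussian $T\times q$ matrices and
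$$\widetilde B=(I+\rho_a\mathbf 1\mathbf 1')^{1/2}B(I+\rho_a\mathbf 1\mathbf 1')^{1/2}.$$
So $H$ has the law of $X'DX/\nu$, with two families of weights.

The first family is $w_j=(1-1/N)\nu^2\lambda_j/\mu_b$. By Lemma 1 and Assumption 1(ii), $w_j\le\nu^2/j^2$ and $w_{\lceil x\nu\rceil}\to(\pi x)^{-2}$ for every $x>0$.

The second family consists of the eigenvalues of $(d\nu/N)\widetilde B$, each repeated $N-1$ times. Since $d\to\infty$, we have $T\rho_a\to0$. By (2.2), these weights tend to zero uniformly, their sum is $(\xi+o(1))\nu$, and their sum of squares is $(1+o(1))\nu$.

Delete the largest $\lceil\delta\nu\rceil$ weights of the first family. By dominated convergence, the remaining weights satisfy
$$L_\nu(s)\to L_\delta(s):=\int_\delta^\infty\log\Big(1+\frac s{\pi^2x^2}\Big)dx+\xi s-\frac{s^2}2.\tag{A.7}$$
Here $L_0(s)=\sqrt s+\xi s-s^2/2$ and $0\le L_0'(s)-L_\delta'(s)\le\delta/s$. Moreover, $s^2L_\delta''(s)$ decreases strictly from $0$ to $-\infty$, and $L_\delta'(s)\to-\infty$. So for $\delta>0$ Lemma 2 applies, and its part (ii) covers every $z<e_*$.

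Suppose $0<\delta<\kappa$. Let $H^-$ be $H$ with the deleted weights set to zero. Let $H^+$ be the compression of $H$ to the null space of the corresponding rows of $X$. Then
$$\lambda_{\min}(H^-)\le\lambda_{\min}(H)\le\lambda_{\min}(H^+).$$
Lemma 2 applies to $H^-$ with $(L_\delta,\kappa)$. Conditionally on the deleted rows, it applies to $H^+$ with $(L_\delta,\kappa-\delta)$. Both resulting functions $\psi$ lie between $\psi_{\kappa+\delta}+\xi$ and $\psi_{\kappa-\delta}+\xi$. Letting $\delta\downarrow0$ proves the theorem for $\kappa>0$.

Now let $\kappa=0$. Adding columns to $X$ lowers $\lambda_{\min}$. So the upper bound on the probability, and $\lambda_{\min}\xrightarrow{p}\infty$, follow from the case of small positive $\kappa$.

For the lower bound, use $\lambda_{\min}\le H_{11}$. Choose $s$ with $L_0'(s)=z-\epsilon$, and tilt by $e^{-\nu sH_{11}/2}$. Under the tilt, $H_{11}$ has mean $L_\nu'(s)$, which tends to $z-\epsilon$ by concavity. Its variance is $2\nu^{-2}\sum w_j^2/(1+sw_j)^2=O(1/\nu)$. Hence
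$$\liminf\nu^{-1}\log P(H_{11}\le z)\ge-\tfrac12\{L_0(s)-s(z-2\epsilon)\}.$$
As $\epsilon\downarrow0$, the right side tends to $-\frac12\max_s\{L_0(s)-zs\}=-I(0,z-\xi)$. $\square$

***Proof of Theorem 2.*** Here $d\asymp\nu\asymp N^{1/3}$. Set
$$\omega=\log\log N,\qquad J=\lceil\nu\omega\rceil,\qquad\eta=(\log N)^{-1/4}.$$
We apply (F1) and (F2) with $x=CJ$ unless stated otherwise.

For $v\in\mathbb R^T$ with partial sums $S_t$, define
$$\|v\|_*^2=T^{-2}\sum_{t=1}^TS_t^2+T^{-1}S_T^2 .$$
For a matrix, let $\|U\|_*=\sup_{|u|=1}\|Uu\|_*$. By (A.1) and Cauchy–Schwarz,
$$|v'Aw|+|v'Bw|\le C\|v\|_*\|w\|_*.\tag{A.8}$$

Let $V_i$ have rows $(RQ^{-1}x_{it}u_{it})'$. These rows are i.i.d. and centered, with identity variance, and their projections on unit vectors have bounded $\Psi_1$ norms. Put
$$\mathcal B(V)=\frac dN\sum_iV_i'BV_i,\qquad H_1(V)=d\,\bar V'A\bar V+\mathcal B(V).$$

*Step 1. Removing estimation error.* Let $J'=J+k$. Apply (F1) with $x=CJ'$, nets, and a union bound over $i$ and $t$. W.o.p., all partial sums over time of $x_{it}u_{it}$ and of $x_{it}x_{it}'-Q$ have norm at most $C\sqrt{TJ'}$, and their sums over $i$ have norm at most $C\sqrt{NTJ'}$. Consequently
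$$\|\widehat Q^{-1}-Q^{-1}\|+|\hat\beta-\beta|\le C\sqrt{J'}/N.$$

Up to a vector common to all $(i,t)$, which does not affect (2.1), $R\widehat Q^{-1}x_{it}\hat u_{it}$ equals $RQ^{-1}x_{it}u_{it}+U_{it}$, where
$$U_{it}=R(\widehat Q^{-1}-Q^{-1})x_{it}u_{it}-R\widehat Q^{-1}(x_{it}x_{it}'-Q)(\hat\beta-\beta).$$
Since $\|R\|\le C$, we have $\|V_i\|_*,\|\bar V\|_*\le C\sqrt{J'}$ and $\|U_i\|_*,\|\bar U\|_*\le CJ'/N$. By (2.1) and (A.8), w.o.p.,
$$\|H-H_1(V)\|\le Cd\,J'^{3/2}/N=o(1).\tag{A.9}$$
In the same way, $\|d\,\mathcal H(Z)-H_1(Z)\|=o(1)$ w.o.p. for a standard Gaussian panel $Z$. So Theorem 1 holds for $H_1(Z)$, and it remains to compare $H_1(V)$ with $H_1(Z)$.

*Step 2. A coupling that is accurate in every direction.* Divide the dates into $J$ consecutive blocks with lengths in $[T/2J,\,2T/J]$. For one unit and one block of length $\ell$, let $Y$ be $\ell^{-1/2}$ times the sum of its rows. Let $Y^0\sim N(0,I_q)$ and $\varepsilon=N^{-1/100}$.

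For a Borel set $\mathcal A$, put $f(y)=P(y+\varepsilon G\in\mathcal A)$ with $G\sim N(0,I_q)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^mf\|_F\le\sqrt{m!}\,\varepsilon^{-m}$. For independent rows $v,\tilde v$ and $m\le5$,
$$\|Ev^{\otimes m}\|_F^2=E(v'\tilde v)^m\le CE|\tilde v|^m\le Cq^{m/2}.$$
The same bounds hold for Gaussian rows.

Replace the $\ell$ rows by Gaussian rows one at a time, expanding $f$ to fourth order with a fifth-order remainder. The first two moments match, so for large $N$,
$$|Ef(Y)-Ef(Y^0)|\le C\Big(\frac{q^{3/4}}{\varepsilon^3\ell^{1/2}}+\frac q{\varepsilon^4\ell}+\frac{q^{5/2}}{\varepsilon^5\ell^{3/2}}\Big)\le N^{-1/20}.$$
The last inequality uses $q\le CN^{1/3}$ and $\ell\ge cN^{2/3}/\omega$.

This is a total variation bound. We can therefore couple $(Y,G)$ and $(Y^0,G^0)$ so that $Y+\varepsilon G=Y^0+\varepsilon G^0$ except with probability $N^{-1/20}$. For any unit vector $u$, the variable $X=u'(Y-Y^0)$ then satisfies
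$$\|X\|_2\le2\varepsilon+CN^{-1/80}.$$
Also, $\|X\|_p\le C(\sqrt p+p/\sqrt\ell)$ by (F1). Use this last bound for $p\ge\sqrt{\log N}$. For smaller $p$, use $\|X\|_p^p\le\|X\|_2\|X\|_{2p-2}^{p-1}$. Together they give
$$\sup_{|u|=1}\|u'(Y-Y^0)\|_{\Psi_1}\le C\eta.\tag{A.10}$$

Perform this coupling independently for all units and blocks, and fill in the rows from their conditional laws given the block sums. This produces i.i.d. pairs $(V_i,Z_i)$ with $Z_i$ standard Gaussian.

*Step 3. The indefinite term.* Fix a unit vector $u$. Any partial sum of $T^{-1/2}(V_i-Z_i)u$ consists of complete blocks and at most one incomplete block. By (A.10) and (F1), its $\Psi_1$ norm is at most $C(\eta+J^{-1/2})\le C\eta$. By Minkowski's inequality, $\|(V_i-Z_i)u\|_*$ has $\Psi_1$ norm at most $C\eta$, and $\|(V_i+Z_i)u\|_*$ has $\Psi_1$ norm at most $C$.

The variables $u'(V_i'BV_i-Z_i'BZ_i)u$ are independent and centered. By (A.8), their $\Psi_{1/2}$ norms are at most $C\eta$. Thus (F1) and a net give, w.o.p.,
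$$\|\mathcal B(V)-\mathcal B(Z)\|\le Cd\eta\big(\sqrt{J/N}+J^2/N\big)\le C\eta\omega^2,\qquad\|\mathcal B(Z)\|\le C\sqrt\omega.\tag{A.11}$$
The second bound uses (F1) with $\alpha=1$.

*Step 4. The Driscoll–Kraay term when $\kappa>0$.* Let $\mathsf P$ be the orthogonal projection onto vectors that are constant on each block. Write $\|(I-\mathsf P)v\|_*^2=v'\mathcal Mv$. The partial sums of $(I-\mathsf P)v$ vanish at the end of every block. It follows that $\operatorname{tr}\mathcal M\le2/J$ and $\|\mathcal M\|\le4/J^2$.

Apply (F1) to the $NT$ entries of $(V_iu)_i$, with the matrix $N^{-1}\mathbf 1_N\mathbf 1_N'\otimes\mathcal M$, and do the same for $Z$. Next, put $\Delta=\mathsf P(\bar V-\bar Z)$, and apply (A.10) and (F1) with nets in dimensions $J$ and $q$. We obtain, w.o.p.,
$$\|(I-\mathsf P)(\bar V-\bar Z)\|_*\le CJ^{-1/2},\qquad\|\Delta\|\le C\eta\sqrt J.\tag{A.12}$$

The bound on $\Delta$ is too weak along the leading eigenvectors of $A$. We remove that part of the error by a small change of basis in $\mathbb R^q$. Let the rows of $\mathcal E$ be the leading $\lfloor q/2\rfloor$ orthonormal eigenvectors of $A$. By (F3) and (A.12), the smallest singular value of $\mathcal E(\bar Z+\Delta)$ is w.o.p. at least $\sqrt q/(2\omega)$. With $^\dagger$ denoting the pseudoinverse, define
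$$\mathcal C=I_q-\{\mathcal E(\bar Z+\Delta)\}^\dagger\mathcal E\Delta .$$
Then $\|\mathcal C-I\|\le C\eta\omega^{3/2}$ and $\mathcal E(\bar Z+\Delta)\mathcal C=\mathcal E\bar Z$.

Let $A_-=A(I-\mathcal E'\mathcal E)$. Lemma 1 gives $\|A_-\|\le C/\nu^2$ and $\operatorname{tr}A_-\le C/\nu$. By (F2), $\|A_-^{1/2}\bar Z\|\le C\sqrt{\omega/\nu}$ w.o.p. Therefore
$$A^{1/2}\{(\bar Z+\Delta)\mathcal C-\bar Z\}=A_-^{1/2}\{\bar Z(\mathcal C-I)+\Delta\mathcal C\}$$
has norm at most $C\eta\omega^2\nu^{-1/2}$. Combining this with (A.8) and (A.12), w.o.p.,
$$\sqrt d\,\|A^{1/2}(\bar V\mathcal C-\bar Z)\|\le C\omega^{-1/2}.\tag{A.13}$$

Now use the inequality $\big||a+a'|^2-|a|^2\big|\le\epsilon|a|^2+(1+1/\epsilon)|a'|^2$, with $\epsilon=\omega^{-3/4}$. Note that $\epsilon\|\mathcal B(Z)\|\to0$ and $(\epsilon\omega)^{-1}\to0$. From (A.11) and (A.13), w.o.p.,
$$(1-\epsilon)H_1(Z)-o(1)I\ \preceq\ \mathcal C'H_1(V)\mathcal C\ \preceq\ (1+\epsilon)H_1(Z)+o(1)I.\tag{A.14}$$
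Here $\|\mathcal C-I\|=o(1)$, and all the $o(1)$ bounds are deterministic. Since $I(\kappa,\cdot)$ is continuous, both conclusions of Theorem 1 pass from $H_1(Z)$ to $H_1(V)$, and by (A.9) to $H$.

*Step 5. The case $\kappa=0$.* Append independent Gaussian columns to the $V_i$ until there are $\lceil\kappa'\nu\rceil$ columns. The original $H_1(V)$ is a principal submatrix of the enlarged one. Apply Steps 2–4 and let $\kappa'\downarrow0$. This gives the upper bound on the probability and shows that $\lambda_{\min}\xrightarrow{p}\infty$.

For the lower bound, keep only the first column, and couple each $V_i$ with $Z_i$ by (F4). Step 3 remains valid. Applying (F1) across units gives, w.o.p.,
$$\|\bar V-\bar Z\|_*\le C\sqrt{J/T}\,\log T.$$
So (A.13) and (A.14) hold with $\mathcal C=1$, and Theorem 1 with $q=1$ gives the lower bound.

Statements (a)–(c) follow from the sign of $e(\kappa)$ and the continuity of $I(\kappa,\cdot)$ at zero. $\square$

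***Proof of Theorem 3.*** Put $\zeta=\sqrt{NT}\,R(\hat\beta-\beta)$, so that
$$W_{\rm CHS}/(d\nu)=\nu^{-1}\zeta'H^{-1}\zeta .$$
In the coupling above, let $H_0=d\,\mathcal H(Z)$ and $\zeta_0=T^{-1/2}\bar Z'\mathbf 1$. Because $A\mathbf 1=0$, the vector $\zeta_0$ is standard normal and independent of $H_0$. Because $\mathsf P\mathbf 1=\mathbf 1$, Step 1 and (A.12) give $|\zeta-\zeta_0|=o_p(\sqrt\nu)$.

We have $\lambda_{\min}(H_0)\xrightarrow{p}e(\kappa)>0$. So (A.9), (A.14) and Chebyshev's inequality conditional on $H_0$ give
$$W_{\rm CHS}/(d\nu)=\nu^{-1}\zeta_0'H_0^{-1}\zeta_0+o_p(1)=\nu^{-1}\operatorname{tr}H_0^{-1}+o_p(1).$$

Take $H^\pm$ as in the proof of Theorem 1. For small $\delta$, with probability tending to one, $H^-\succ0$ and
$$\operatorname{tr}(H^+)^{-1}\le\operatorname{tr}H_0^{-1}\le\operatorname{tr}(H^-)^{-1}.$$
Apply Lemma 2(iii) at $z=0$ and let $\delta\downarrow0$. This gives $W_{\rm CHS}/(d\nu)\xrightarrow{p}s_\kappa$.

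For each fixed $q$, the fixed-$b$ law is the weak limit of $\zeta_0'(\bar Z'A\bar Z)^{-1}\zeta_0$ as the number of dates grows (Kiefer and Vogelsang, 2005). For each $N$, choose the number of dates to be at least $T$, and large enough that the two laws are within Lévy distance $1/N$. Repeat the preceding argument with only the first family of weights. The term $-s^2/2$ disappears from (A.7), Lemma 2 still applies, and the limiting equation becomes $\sqrt s/2=\kappa$.

The fixed-$b$ variable divided by $d\nu$ therefore converges in probability to $4\kappa^2$, and so does each of its quantiles. Finally, $d\nu=\nu^2/\mu_b$, and $2\kappa=\sqrt{s_\kappa}\,(1-2s_\kappa^{3/2})$ with $0<s_\kappa<1/4$. $\square$

***Proof of Theorem 4.*** Write $P_b=P(b,\widetilde W_1)$. It is independent of $W_1(1)$, and it is the weak limit of $Z'AZ$ for $Z\sim N(0,I_T)$. Hence
$$-2\log Ee^{-sP_b/2}=\lim_{T\to\infty}\int_0^\infty\frac{s\,\#\{j:\lambda_j>y\}}{1+sy}\,dy=\sqrt{\mu_bs}+O(\log s).$$
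The last equality follows from Lemma 1. The count is at most $(by)^{-1/2}$, and as $T\to\infty$ it differs from $\pi^{-1}\sqrt{\mu_b/y}$ by $O(\min(1,y^{-1/2}))$.

For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $y\ge0$,
$$c_\epsilon e^{-(1+\epsilon)y/2}\le P(W_1(1)^2>y)\le e^{-y/2}.$$
Put $y=x^2P_b/h(b)$ and take expectations. Letting $x\to\infty$ and then $\epsilon\downarrow0$ gives the result. $\square$
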